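\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\begin{document}
\title[Growth Exponents for Degenerate $U$-Statistics]
{Exact Growth Exponents for Degenerate $U$-Statistics with Bounded Kernels
and Near Epoch Dependent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dehling and Wendler bounded the almost sure growth of degenerate $U$-statistics of one-sided functionals of an absolutely regular process, under either of two continuity conditions on the kernel. For bounded kernels, and for $L^1$ approximation constants and mixing coefficients of order $l^{-a}$, we find the best possible power of $n$ for every $a>0$. Under the variation condition the exponent has four regimes, which meet at $a=1$, $a=(1+\sqrt3)/2$ and $a=2$. Under $P$-Lipschitz continuity, where we take the underlying process to be independent, it equals $\max\{2-a/2,\,6/(3+a),\,1\}$, which is strictly larger for $a<3$. The upper bounds hold up to logarithmic factors, and explicit examples show that neither exponent can be lowered.
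\end{abstract}
\maketitle

\section{Introduction}

Let $(X_n)$ be a stationary sequence of real random variables with marginal law $F$, and let $h:\R^2\to\R$ be symmetric and measurable. Hoeffding \cite{hoef} decomposed the $U$-statistic $U_n(h)=\binom n2^{-1}\sum_{1\le i<j\le n}h(X_i,X_j)$ as
\[
U_n(h)=\theta+\frac2n\sum_{i=1}^n h_1(X_i)+U_n(h_2).
\]
With $X,Y$ independent of law $F$, the terms are $\theta=Eh(X,Y)$, $h_1(x)=Eh(x,Y)-\theta$ and $h_2(x,y)=h(x,y)-h_1(x)-h_1(y)-\theta$. The kernel $h_2$ is degenerate, that is, $Eh_2(x,Y)=0$ for all $x$. This paper is about the almost sure (a.s.) growth of
\[
Q_n=\sum_{1\le i<j\le n}h_2(X_i,X_j).
\]

For independent data and square integrable kernels, $Q_n=O(n\log\log n)$ a.s. This law of the iterated logarithm (LIL) is due to Dehling, Denker and Philipp (1986 \cite{ddp}), and its optimal conditions to Gin\'e, Kwapie\'n, Lata{\l}a and Zinn (2001 \cite{gklz}). Yoshihara (1976 \cite{yosh}) obtained moment bounds for absolutely regular data; recent strong laws for such data are in Giraudo \cite{gir2}. Denker and Keller (1986 \cite{denk}) and Borovkova, Burton and Dehling (2001 \cite{boro}) treated functionals of absolutely regular processes. Dehling and Wendler (2009 \cite{dw}) proved almost sure rates for these functionals and deduced the LIL for nondegenerate $U$-statistics. We ask how far their rates can be improved.

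Let $(Z_n)_{n\in\Z}$ be stationary, with absolute regularity coefficients $\beta(l)$. We put $\mathcal F_k^l=\sigma(Z_k,\dots,Z_l)$ and $\cG_k=\sigma(Z_k,Z_{k+1},\dots)$. Throughout, $X_n=f((Z_{n+k})_{k\ge0})$ is an integrable one-sided functional of this process.

\begin{definition}
Let $a_l=E|X_1-E(X_1\mid\mathcal F_0^l)|$. We say that $(X_n)$ has dependence rate $a>0$ if $a_l+\beta(l)=O(l^{-a})$.
\end{definition}

The kernel has to be continuous in some sense. The following two conditions are those of \cite{dw}; they go back to \cite{denk} and \cite{dw2} respectively.

\begin{definition}
\begin{enumerate}
\item Let $\omega^h_\epsilon(x,y)$ be the oscillation of $h$ on $[x-\epsilon,x+\epsilon]\times[y-\epsilon,y+\epsilon]$. The variation condition requires a constant $K$ with $\iint\omega^h_\epsilon\,dF\,dF\le K\epsilon$ for all $\epsilon>0$.
\item Call $F\times F$ and the laws of $(X_1,X_k)$, $k\ge1$, admissible. The kernel is $P$-Lipschitz-continuous if there is a constant $K$ with
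\[
E\big[|h(X,Y)-h(X',Y)|\,\mathbf 1_{\{|X-X'|\le\epsilon\}}\big]\le K\epsilon
\]
whenever $\epsilon>0$ and both $(X,Y)$ and $(X',Y)$ have admissible laws.
\end{enumerate}
\end{definition}

In \cite{dw} discs are used in place of squares, which only changes $K$.

\begin{example}
Lipschitz kernels satisfy both conditions. If $F$ has a bounded density, the Hodges--Lehmann kernel $\mathbf 1_{\{x+y\le 2t\}}$ satisfies the variation condition.
\end{example}

For bounded kernels and dependence rate $1<a<5$, Theorem~1(3) of \cite{dw} gives $Q_n=O(n^{(9-a)/4+\epsilon})$ under either condition. It gives nothing for $a\le1$, and it reaches the exponent $1$ only at $a=5$. Later results of Wendler \cite{wend} and of Vogel and Wendler \cite{vw} also require fast approximation. Giraudo \cite{gir1} treats functionals of independent variables under summability conditions on the dependence of the kernel values. We know of no earlier determination of the optimal exponent.

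We determine it under each of the two conditions, and the answers differ. The upper bound under the variation condition does not use covariance inequalities. It views the conditional law of an observation as a random transport of $F$, sorts the transported mass by distance, and estimates the resulting double martingales path by path.

\section{Main Results}

Let $a_*=(1+\sqrt3)/2$ and define
\[
\kappa_V(a)=\begin{cases}
2-\frac{2a}{3},&0<a\le1,\\[3pt]
2-\frac{a(1+a)}{1+2a},&1\le a\le a_*,\\[3pt]
\frac{4+a}{2+2a},&a_*\le a\le2,\\[3pt]
1,&a\ge2,
\end{cases}
\qquad
\kappa_P(a)=\begin{cases}
2-\frac a2,&0<a\le1,\\[3pt]
\frac6{3+a},&1\le a\le3,\\[3pt]
1,&a\ge3.
\end{cases}
\]

\begin{theorem}\label{t1}
Let $(X_n)$ have dependence rate $a$, and let $h$ be bounded.
\begin{enumerate}
\item If $h$ satisfies the variation condition, then
\[
Q_n=O\big(n^{\kappa_V(a)}\log^{10}n\big)\quad\text{a.s.}
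\]
\item If $h$ is $P$-Lipschitz-continuous and the $Z_n$ are independent, then
\[
Q_n=O\big(n^{\kappa_P(a)}\log^{4}n\big)\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t2}
Let $\kappa=\kappa_V(a)$ with $0<a<2$, or $\kappa=\kappa_P(a)$ with $0<a<3$. Let $r_n>0$ and $r_n=o(n^\kappa)$. Then there are a one-sided functional of an i.i.d.\ sequence with dependence rate $a$ and a degenerate kernel with $|h|\le1$ such that
\[
\limsup_{n\to\infty}\frac{Q_n}{r_n}=\infty\quad\text{a.s.}
\]
The kernel satisfies the variation condition in the first case and is $P$-Lipschitz-continuous in the second.
\end{theorem}

\noindent\textbf{Remark. }For the remaining values of $a$, the exponent $1$ is attained by independent signs and $h(x,y)=xy$ on $[-1,1]^2$. So both exponents are exact for all $a>0$. As $\kappa_V(a)<\kappa_P(a)$ for $0<a<3$, the two continuity conditions are not interchangeable. Almost linear growth is guaranteed from $a=2$ on under the first, but only from $a=3$ on under the second. The example for $\kappa_P$ with $a<1$ exploits that the definition perturbs only the earlier member of a dependent pair. The example for $1\le a<3$ satisfies the condition in both directions of time.

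\medskip\noindent\textbf{Remark. }Bounded kernels have uniform moments of every order, so Theorem~\ref{t2} limits any improvement of Theorem~1(3) of \cite{dw}, whatever moments are assumed. We do not prove upper bounds for unbounded kernels or two-sided functionals, and we do not determine the logarithmic factors.

\section{An application to the law of the iterated logarithm}

The LIL passes from the linear part to $U_n(h)$ when the exponent of $Q_n$ is below $3/2$. The exponents $\kappa_V$ and $\kappa_P$ take this value at $a=3/4$ and $a=1$.

\begin{theorem}\label{t3}
Let $(X_n)$ have dependence rate $a$, and let $h$ be bounded.
\begin{enumerate}
\item We have $\sqrt n\,U_n(h_2)\to0$ a.s.\ if $a>3/4$ and $h$ satisfies the variation condition. The same holds if $a>1$, $h$ is $P$-Lipschitz-continuous and the $Z_n$ are independent.
\item For every $a<3/4$, respectively $a<1$, there is an example of the corresponding type in which the $h_1(X_i)$ are i.i.d.\ with positive variance, but
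\[
\limsup_{n\to\infty}\sqrt{n/\log\log n}\,(U_n(h)-\theta)=\infty\quad\text{a.s.}
\]
\item If $a>1$ and $h$ satisfies the variation condition, then the limit $\sigma^2=\lim n^{-1}\operatorname{Var}\sum_{i\le n}h_1(X_i)$ exists and is finite, and
\[
\limsup_{n\to\infty}\pm\sqrt{\frac n{2\log\log n}}\,(U_n(h)-\theta)=2\sigma\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

For comparison, Theorem~2(3) of \cite{dw}, applied to bounded kernels, needs $a>3$, mixing coefficients of order $l^{-b}$ with $b>168$, and a separate approximation condition on $h_1(X_n)$. It normalizes by the exact variance, whereas we use the asymptotic one.

\section{Preliminary results}

The letters $C,c$ denote positive constants that do not depend on $n$ or on any running index. We write $\nu\phi=\int\phi\,d\nu$ and $\langle N,N'\rangle_g=\iint g\,dN\,dN'$, and $|\nu|$ is the mass of a positive measure $\nu$. Let $W$ be the Wasserstein distance for the metric $d(x,y)=\min\{1,|x-y|\}$. The first lemma is a standard bound for a coefficient of the type introduced by Dedecker and Prieur \cite{dp}.

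\begin{lemma}\label{l1}
If $(X_n)$ has dependence rate $a$, then $EW(P_{X_i\mid\cG_{i+k}},F)\le Ck^{-a}$ for $k\ge1$.
\end{lemma}

\begin{proof}
Take $i=1$, $l=\lfloor k/2\rfloor$ and $Y=E(X_1\mid\mathcal F_0^l)$. Pass from $P_{X_1\mid\cG_{1+k}}$ to $P_{Y\mid\cG_{1+k}}$, then to $P_Y$, then to $F$. The expected costs are at most $a_l$, $\beta(k+1-l)$ and $a_l$.
\end{proof}

The next lemma combines an exponential inequality of Bercu and Touati \cite{bt} and Delyon \cite{del} with the mixture argument of de la Pe\~na, Klass and Lai \cite{pkl}.

\begin{lemma}\label{l2}
Let $n\ge2$, $1\le L\le n$ and $I\subset\{1,\dots,n\}$, and let $(\cA_i)_{i\in\Z}$ be an increasing filtration. Let $\cN$ be a compact convex set of measures of mass at most $1$ on a finite set. Let $\nu_i\in\cN$ be $\cA_i$-measurable, and put $\tilde\nu_i=E(\nu_i\mid\cA_{i-2L+1})$. Let $\phi_i$ be $\cA_{i-2L+1}$-measurable random functions with $|\phi_i|\le8n$. Then, outside an event of probability at most $n^{-20}$,
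\[
\Big|\sum_{i\in I}(\nu_i-\tilde\nu_i)\phi_i\Big|\le C\Big(L\log n\sum_{i\in I}\big(\Lambda(\nu_i)+\Lambda(\tilde\nu_i)\big)\Big)^{1/2}+C
\]
for every affine function $\Lambda$ such that $(\nu\phi_i)^2\le\Lambda(\nu)$ for all $\nu\in\cN$, $i\in I$. The function $\Lambda$ may depend on the outcome.
\end{lemma}

\begin{proof}
Put $\xi_i=(\nu_i-\tilde\nu_i)\phi_i$ and $v_i=\xi_i^2+E(\xi_i^2\mid\cA_{i-2L+1})$. On each residue class modulo $2L$ the $\xi_i$ are martingale differences. Let $M$ and $V$ be the sums of $\xi_i$ and $v_i$ over the elements of $I$ in one class. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $E\exp(\lambda M-\lambda^2V/2)\le1$ for all real $\lambda$. Integrating $\lambda$ against the centered normal law with variance $n^4$, we get
\[
E\Big[(1+n^4V)^{-1/2}\exp\frac{M^2}{2(V+n^{-4})}\Big]\le1.
\]
As $V\le Cn^3$, it follows that $M^2\le C(V+n^{-4})\log n$ with probability at least $1-n^{-22}$. Summing over the classes with the Cauchy--Schwarz inequality gives $|\sum_I\xi_i|\le C(L\log n\sum_Iv_i)^{1/2}+C$.

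Now fix an outcome and a function $\Lambda$ as in the statement. Integrating $(\nu\phi_i)^2\le\Lambda(\nu)$ against the conditional law of $\nu_i$ shows that $E(\xi_i^2\mid\cA_{i-2L+1})\le\Lambda(\tilde\nu_i)$. Also $\xi_i^2\le2\Lambda(\nu_i)+2\Lambda(\tilde\nu_i)$. Hence $v_i\le3(\Lambda(\nu_i)+\Lambda(\tilde\nu_i))$.
\end{proof}

The main estimate concerns rounded observations. Let $n\ge4$ be a power of two, $\ell=\log n$ and $S=\{kn^{-2}:k\in\Z,\ |k|\le n^5\}$. Let $\hat x$ be the point of $S$ nearest to $x$, with ties broken to the left, and let $\mu$ be the law of $\hat X_1$. For an interval $I\subset\{1,\dots,n\}$ put $\hat N_I=\sum_{i\in I}(\delta_{\hat X_i}-\mu)$.

\begin{lemma}\label{l3}
Let $(X_n)$ have dependence rate $a\le2$. Let $g:S^2\to[-1,1]$ be symmetric, and let $\omega_\eta(x,y)$ be its oscillation on the product of the closed $d$-balls of radius $\eta$ about $x$ and $y$. Suppose that $\iint\omega_\eta\,d\mu\,d\mu\le K\eta$ for all $\eta\ge n^{-2}$. Then, with $C$ depending only on $K$ and the process,
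\[
P\Big(\max_I|\langle\hat N_I,\hat N_I\rangle_g|>Cn^{\kappa_V(a)}\ell^{10}\Big)\le C\ell^{-2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: decomposition.} We reverse time, which maps intervals to intervals. Let $Y_i=\hat X_{n+1-i}$, let $\cA_i=\cG_{n+1-i}$ for $i\ge1$, and let $\cA_i$ be trivial for $i\le0$. Let $G_{i,L}$ be the conditional law of $Y_i$ given $\cA_{i-L+1}$. Then $G_{i,1}=\delta_{Y_i}$ and $G_{i,2n}=\mu$. Since $|\hat x-\hat y|\le|x-y|+n^{-2}$, Lemma~\ref{l1} gives $EW(G_{i,L},\mu)\le CL^{-a}$ for $L\le n$.

Choose measurably an optimal coupling with first marginal $\mu$ and second marginal $G_{i,L}$, for instance the one of least Euclidean norm. Let $\nu_i^{L,\eta}$ be its restriction to the pairs with $\eta/2<d(x,x')\le\eta$, and put
\[
\tilde\nu_i^{L,\eta}=E(\nu_i^{L,\eta}\mid\cA_{i-2L+1}),\qquad D_i^{L,\eta}=\nu_i^{L,\eta}-\tilde\nu_i^{L,\eta}.
\]
Here $L\in[1,n]$ and $\eta\in[n^{-2},1]$ run over powers of two. As $G_{i,2L}=E(G_{i,L}\mid\cA_{i-2L+1})$, we have
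\[
\delta_{Y_i}-\mu=\sum_L(G_{i,L}-G_{i,2L})=\sum_{L,\eta}\int(\delta_{x'}-\delta_x)\,D_i^{L,\eta}(dx,dx').
\]
For $m=(x,x')$ and $m'=(y,y')$ let
\[
H(m,m')=g(x',y')-g(x,y')-g(x',y)+g(x,y).
\]
The maximum in the lemma is then bounded by a sum of $O(\ell^4)$ terms
\[
T=\max_I\Big|\sum_{i,j\in I}\langle D_i,D_j'\rangle_H\Big|,\qquad D_i=D_i^{L,\eta},\quad D_j'=D_j^{L',\eta'}.
\]
By symmetry we may assume $\eta\le\eta'$. We fix these parameters and write $\nu_i,\tilde\nu_i,\nu_j',\tilde\nu_j'$ accordingly. Put $\bar\nu_i=\nu_i+\tilde\nu_i$ and $\bar\nu_j'=\nu_j'+\tilde\nu_j'$.

\emph{Step 2: envelopes.} Let $\cN$ consist of the measures on $\{d(x,x')\le\eta\}$ whose first marginal is at most $\mu$. Define $\cN'$ in the same way with $\eta'$. For $m$ and $m'$ in these two sets of pairs,
\[
|H(m,m')|\le w(x,m'):=\omega_\eta(x,y)+\omega_\eta(x,y')\le\min\{4,2\omega_{2\eta'}(x,y)\}.
\]
Define
\begin{gather*}
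\rho(m')=\int w(x,m')\,\mu(dx),\qquad
\zeta_{\nu'}(x)=\int w(x,m')\,\nu'(dm'),\\
\Omega(x)=2\int\omega_{2\eta'}(x,y)\,\mu(dy).
\end{gather*}
For $\nu\in\cN$ and $\nu'\in\cN'$ we have
\begin{equation}\label{env}
\begin{gathered}
|\nu H(\cdot,m')|\le\min\{4|\nu|,\rho(m')\},\\
|\nu'H(m,\cdot)|\le\zeta_{\nu'}(x)\le\min\{4|\nu'|,\Omega(x)\},\\
\nu'\rho=\mu\zeta_{\nu'}\le\mu\Omega\le C\eta'.
\end{gathered}
\end{equation}
Put $A_I=\sum_{i\in I}|\bar\nu_i|$, $A_I'=\sum_{j\in I}|\bar\nu_j'|$ and $\zeta_I=\sum_{j\in I}\zeta_{\bar\nu_j'}$. We omit the subscript when $I=\{1,\dots,n\}$. Finally, let $B=\sum_{j\le n}\bar\nu_j'\rho=\mu\zeta$. Then $A\le2n$, and
\begin{equation}\label{means}
EA\le CnL^{-a}/\eta,\qquad EA'\le CnL'^{-a}/\eta',\qquad EB\le Cn\eta.
\end{equation}
The first two bounds follow from the bound on $EW$. The third holds because both marginals of $E\nu_j'$ are at most $\mu$. Note that it contains the smaller distance $\eta$.

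Let $R=\min\{AB,\ \eta'AA',\ \eta'nB\}$. In Steps 3 and 4 we show that
\begin{equation}\label{claim}
T\le C\ell\,\min\{LL'R,\ LAA'B\}^{1/2}+Cn\ell.
\end{equation}
Over all parameters, intervals and pairs, we apply Lemma~\ref{l2} only $O(n^{12}\ell^4)$ times. We may thus work outside all its exceptional events, whose union has probability $O(1/n)$.

\emph{Step 3: single sums.} By \eqref{env} and Lemma~\ref{l2}, for all intervals $I,J$ and all $m,m'$,
\begin{align}
\Big|\sum_{i\in I}D_iH(\cdot,m')\Big|&\le C(L\ell)^{1/2}\min\{(A_I\rho(m'))^{1/2},|I|^{1/2}\rho(m')\}+C,\label{in1}\\
\Big|\sum_{j\in J}D_j'H(m,\cdot)\Big|&\le C(L'\ell)^{1/2}s_J(x)+C,\label{in2}
\end{align}
where $s_J^2=\min\{\zeta_J,\,A_J'\Omega,\,\zeta_J\Omega\}$. For $s=s_{\{1,\dots,n\}}$ we have $\mu(s^2)\le C\min\{B,\eta'A'\}$ and $(\mu s)^2\le\mu\zeta\cdot\mu\Omega\le C\eta'B$. Therefore
\begin{equation}\label{sR}
\min\{A\,\mu(s^2),\ n(\mu s)^2\}\le CR.
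\end{equation}
Integrating \eqref{in1} against $\sum_j\bar\nu_j'$ and using the Cauchy--Schwarz inequality gives $T\le C(L\ell AA'B)^{1/2}+Cn$. This is the second bound in \eqref{claim}.

\emph{Step 4: double sums.} Fix $I$ and split the pairs $(i,j)\in I^2$ into three groups.

(a) \emph{Pairs with $i\le j-2L'+1$.} Their sum is $\sum_{j\in I}D_j'\phi_j$, where
\[
\phi_j(m')=\sum_{i\in I,\ i\le j-2L'+1}D_iH(\cdot,m')
\]
is $\cA_{j-2L'+1}$-measurable. By \eqref{in1} and \eqref{env}, for $\nu'\in\cN'$,
\begin{align*}
(\nu'\phi_j)^2&\le CL\ell\min\{A|\nu'|\,\nu'\rho,\ n(\nu'\rho)^2\}+C\\
&\le CL\ell\min\{A\,\nu'\rho,\ \eta'A|\nu'|,\ \eta'n\,\nu'\rho\}+C.
\end{align*}
Each entry of the last minimum is linear in $\nu'$. So Lemma~\ref{l2} bounds the sum by $C\ell(LL'R)^{1/2}+Cn\ell$.

(b) \emph{Pairs with $j\le i-2L+1$.} Their sum is $\sum_{i\in I}D_i\phi_i$, where
\[
\phi_i(m)=\sum_{j\in I,\ j\le i-2L+1}D_j'H(m,\cdot).
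\]
The first marginal of $\nu\in\cN$ is at most $\mu$, so \eqref{in2} yields
\[
(\nu\phi_i)^2\le CL'\ell\min\{|\nu|\,\mu(s^2),\ (\mu s)^2\}+C.
\]
Lemma~\ref{l2} and \eqref{sR} give the same bound as in (a).

(c) \emph{The remaining pairs.} Each index has at most $4\max\{L,L'\}$ partners, and these form an interval.

Suppose first that $L\ge L'$, and let $J_i$ be the set of partners of $i$. Then $\sum_is_{J_i}^2\le4Ls^2$. By \eqref{in2}, the sum is at most $C(L'\ell)^{1/2}\sum_i\bar\nu_is_{J_i}+Cn$. The Cauchy--Schwarz inequality gives both
\[
\sum_i\bar\nu_is_{J_i}\le\sum_i\big(2|\bar\nu_i|\,\mu(s_{J_i}^2)\big)^{1/2}\le\big(8LA\,\mu(s^2)\big)^{1/2}
\]
and
\[
\sum_i\bar\nu_is_{J_i}\le2\mu\Big(\sum_is_{J_i}\Big)\le4(nL)^{1/2}\mu s.
\]
By \eqref{sR} we again obtain the bound in (a).

Suppose next that $L<L'$, and let $I_j$ be the set of partners of $j$. Then $\sum_jA_{I_j}\le4L'A$ and $\sum_j|I_j|\le4L'n$. By \eqref{in1}, the sum is at most
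\begin{multline*}
C(L\ell)^{1/2}\sum_j\min\big\{(A_{I_j}|\bar\nu_j'|\,\bar\nu_j'\rho)^{1/2},\ |I_j|^{1/2}\bar\nu_j'\rho\big\}+Cn\\
\le C(LL'\ell)^{1/2}\min\Big\{A\sum_j|\bar\nu_j'|\,\bar\nu_j'\rho,\ n\sum_j(\bar\nu_j'\rho)^2\Big\}^{1/2}+Cn.
\end{multline*}
The last minimum is at most $CR$, since $|\bar\nu_j'|\le2$ and $\bar\nu_j'\rho\le C\eta'$. This proves \eqref{claim}.

\emph{Step 5: optimization.} As the parameters vary, there are $O(\ell^3)$ variables $A,A',B$. By \eqref{means} and Markov's inequality, outside an event of probability $O(\ell^{-2})$ all of them satisfy
\[
A\le\ell^5nL^{-a}/\eta,\qquad A'\le\ell^5nL'^{-a}/\eta',\qquad B\le\ell^5n\eta.
\]
Write $L=n^x$ and $L'=n^y$ with $x,y\in[0,1]$, and put
\[
e_1=(1-a)x+y,\quad e_2=x+(1-a)y,\quad e_3=\tfrac13\big(1+(3-2a)x+(2-2a)y\big).
\]
Then $LL'AB\le\ell^{10}n^{2+e_1}$. Using $A\le2n$, we get $LL'\eta'AA'\le2\ell^5n^{2+e_2}$. Moreover,
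\[
(LL'\eta'AA')(LL'\eta'nB)(LAA'B)=nL^3L'^2(\eta'A')^2(AB)^2\le\big(\ell^{10}n^{2+e_3}\big)^3.
\]
So the minimum in \eqref{claim} is at most $2\ell^{10}n^{2+\min e_k}$.

We claim that $\min e_k\le2\kappa_V(a)-2$. For $a\le1$ we have $e_3\le2-4a/3$. For $1\le a\le a_*$,
\[
(2a-2)e_1+3e_3=1+(1+2a-2a^2)x\le2+2a-2a^2,
\]
and the weights on the left add up to $1+2a$. For $a_*\le a\le2$,
\[
(a-1)(2a-1)e_1+(2a^2-2a-1)e_2+3a(2-a)e_3=a(2-a),
\]
and the weights are nonnegative and add up to $a(1+a)$. In each case the claim follows. Hence $T\le C\ell^6n^{\kappa_V(a)}$, and summing the $O(\ell^4)$ terms completes the proof.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{t1}(1)]
We may assume $a\le2$ and $|h|\le1$. Let $n$ be a power of two, and let $g_1,g_2$ be the restrictions of $h$ and $\frac12\omega^h_{n^{-2}}$ to $S^2$. If $|x|,|y|\le n^3$, then
\[
|h(x,y)-g_1(\hat x,\hat y)|\le2g_2(\hat x,\hat y).
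\]
For such $x,y$ and $n^{-2}\le\eta<1$, the $\eta$-oscillations of $g_1$ and $g_2$ at $(\hat x,\hat y)$ are at most $\omega^h_{3\eta}(x,y)$, and so is $g_2(\hat x,\hat y)$. Also $P(|X_1|>n^3)\le Cn^{-3}$. Thus Lemma~\ref{l3} applies to $g_1$ and $g_2$, and $\langle\mu,\mu\rangle_{g_2}\le Cn^{-2}$.

For $m\le n$ put $N_m=\sum_{i\le m}(\delta_{X_i}-F)$ and $\hat N_m=\hat N_{\{1,\dots,m\}}$. Then
\[
2Q_m=\langle N_m,N_m\rangle_h-\sum_{i\le m}h_2(X_i,X_i).
\]
The variation measure of $N_m$ is at most $M=\sum_{i\le n}\delta_{X_i}+nF$, and rounding maps $M$ to $\hat N_n+2n\mu$. Consequently
\begin{multline*}
|\langle N_m,N_m\rangle_h-\langle\hat N_m,\hat N_m\rangle_{g_1}|\\
\le2\langle\hat N_n,\hat N_n\rangle_{g_2}+8n\sum_{i\le n}\langle\delta_{\hat X_i},\mu\rangle_{g_2}+8nM(\{|x|>n^3\}).
\end{multline*}
The last two terms are nonnegative, do not depend on $m$ and have bounded expectation. Lemma~\ref{l3} now gives
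\[
P\big(\max_{m\le n}|Q_m|>Cn^{\kappa_V(a)}\log^{10}n\big)\le C\log^{-2}n.
\]
This is summable over the powers of two, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(2)]
We may assume $a\le3$. The kernel $h_2$ is bounded and $P$-Lipschitz-continuous; to handle $h_1$, take $Y$ independent of $(X,X')$ in the definition. We use a decomposition into finitely dependent terms, as in \cite{gir1}.

Let $Z^{(1)},Z^{(2)},\dots$ be independent copies of the sequence $Z$. For a power of two $L\ge1$, obtain $X_i^L$ from $X_i$ by replacing $Z_k$ with $Z_k^{(i)}$ for all $k\ge i+L-1$. Then $X_i^L$ has law $F$, and $E|X_i-X_i^L|\le2a_{L-1}\le CL^{-a}$. Put
\[
\Delta_{ij}^{LL'}=h_2(X_i^L,X_j^{L'})-h_2(X_i^{L/2},X_j^{L'})-h_2(X_i^L,X_j^{L'/2})+h_2(X_i^{L/2},X_j^{L'/2}),
\]
where terms with a superscript $1/2$ are zero.

Let $n$ be a power of two and $i<j\le n$. Let $k$ be the largest power of two with $k\le j-i$. The sum of $\Delta_{ij}^{LL'}$ over $L\le k$ and $L'\le n$ is $h_2(X_i^k,X_j^n)$. As $X_i^k$ is independent of $(X_j,X_j^n)$, we can replace first $X_i$ and then $X_j$ through admissible laws. This gives
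\[
E|h_2(X_i,X_j)-h_2(X_i^k,X_j^n)|\le C\epsilon+Ck^{-a}/\epsilon.
\]
With $\epsilon=k^{-a/2}$, these errors add up to $O(n^{\max\{1,2-a/2\}}\log n)$.

Now let $j-i\ge L$. Then $\Delta_{ij}^{LL'}$ is a function of the i.i.d.\ variables $(Z_t,Z^{(t)})$ in the disjoint windows $[i,i+L)$ and $[j,j+L')$. By degeneracy it is centered given either window. Let $\epsilon\le1$. The events $\{|X_i^L-X_i^{L/2}|\le\epsilon\}$ and $\{|X_j^{L'}-X_j^{L'/2}|\le\epsilon\}$ each contribute at most $C\epsilon$ to $E|\Delta_{ij}^{LL'}|$; we read them as empty if $L=1$, respectively $L'=1$. They are independent, so both fail with probability at most $C(LL')^{-a}\epsilon^{-2}$. Choosing $\epsilon=(LL')^{-a/3}$ and $q=1+a/3\in(1,2]$, we obtain
\[
E|\Delta_{ij}^{LL'}|^q\le C(LL')^{1-q}.
\]

Restrict $i$ to a residue class modulo $L$, and $j$ to one modulo $L'$. The sums $\sum_{i\le j-L}\Delta_{ij}^{LL'}$ are then martingale differences in $j$. Given the window of $j$, their terms are independent and centered. We apply Doob's inequality, and twice the inequality of von Bahr and Esseen \cite{vbe}, $E|\sum\xi_t|^q\le2\sum E|\xi_t|^q$ for martingale differences. It follows that the maximal partial sum in $j\le n$ has $L^q$ norm at most
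\[
C\Big(\frac{n^2}{LL'}(LL')^{1-q}\Big)^{1/q}=\frac{Cn^{6/(3+a)}}{LL'}.
\]
Summing over the $LL'$ pairs of classes, and then over $L$ and $L'$, gives $E\max_{m\le n}|Q_m|\le Cn^{\kappa_P(a)}\log^2n$. Markov's inequality and the Borel--Cantelli lemma finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Rare long runs are a familiar source of counterexamples for partial sums, see \cite{dmr}. Here we combine them with very small displacements of the observations.

Since $\kappa>1$, we may assume $r_n\ge n$. Both constructions below use a rapidly increasing sequence of integers $(n_j)_{j\ge3}$. We will prove that for large $j$
\begin{equation}\label{goal}
P\big(Q_{m_j}\ge c\,4^{-j}n_j^\kappa\big)\ge c,
\end{equation}
where $m_j=n_j$ in the first construction and $m_j=3n_j$ in the second. Choose $n_j$ so that also $4^{-j}n_j^\kappa/r_{m_j}\to\infty$. Then $\limsup Q_n/r_n=\infty$ with positive probability. A shift of the sequence changes $Q_n$ by at most $2n$, so this event is invariant. By ergodicity it has probability one.

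In both constructions $Z_i$ consists of a label and countably many marks, all independent. It can be coded as one real variable. The label is $(j,1)$ with probability $p_j\le2^{-j}$ and $(j,2)$ with probability $q_j\le2^{-j}$, for $j\ge3$. Otherwise it is $0$. We set
\[
X_i=\begin{cases}
4j+\epsilon_ju_i^j&\text{for the label }(j,1),\\
4j+2+\epsilon_j'v_i^j&\text{for the label }(j,2),\\
0&\text{for the label }0.
\end{cases}
\]
Here $0<\epsilon_j,\epsilon_j'<1/4$, and $u_i^j,v_i^j\in[-1,1]$ are functions of the marks. Thus $X_i$ is integrable, and values with different labels are more than $1$ apart.

\medskip\emph{First construction.} We choose the parameters as follows, with $n=n_j$.
\[
\begin{array}{l|ccccc}
&L_j&L_j'&2^jp_j&2^jq_j&\pi_j\\ \hline
\kappa_V,\ a\le1&n&n&n^{-a/3}&n^{-a/3}&1/n\\[2pt]
\kappa_V,\ 1<a\le a_*&n&\lceil n^{\frac{1+a}{1+2a}}\rceil&n^{-\frac{a^2}{1+2a}}&1&1/n\\[2pt]
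\kappa_V,\ a_*<a<2&\lceil n^{\frac1{1+a}}\rceil&L_j&1&1&1/L_j\\[2pt]
\kappa_P,\ 1\le a<3&\lceil n^{\frac3{3+a}}\rceil&L_j&1&1&1/n
\end{array}
\]
For each $j$, $Z_t$ carries two symmetric marks with values in $\{0,\pm1\}$. They are nonzero with probabilities $\pi_j$ and $1/n_j$. Let $u_i^j$ be the earliest nonzero first mark in $[i,i+L_j)$, and let $v_i^j$ be the earliest nonzero second mark in $[i,i+L_j')$. If there is none, the value is $0$. Then
\[
P(u_i^j\ne0)\le\lambda_j:=L_j\pi_j,\qquad P(v_i^j\ne0)\le\lambda_j':=L_j'/n_j.
\]
In the first three rows put
\[
\epsilon_j=\sum_{k\ge j}p_kq_k\lambda_k',\qquad\epsilon_j'=\sum_{k\ge j}p_kq_k.
\]
In the last row put $\epsilon_j=\epsilon_j'=\sum_{k\ge j}p_kq_k\lambda_k\lambda_k'$. Each series is at most $C$ times its first term. Substitution shows that in all four rows
\begin{equation}\label{par}
\begin{gathered}
p_j\lambda_j\epsilon_j\le C2^{-j}L_j^{-a},\qquad q_j\lambda_j'\epsilon_j'\le C2^{-j}L_j'^{-a},\\
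p_jq_jL_jL_j'(n_j\pi_j)^{1/2}\ge4^{-j}n_j^\kappa.
\end{gathered}
\end{equation}
Replacing $u_1^j$ or $v_1^j$ by $0$ whenever its window is longer than $l$ gives an $\mathcal F_0^l$-measurable approximation of $X_1$. Hence
\[
a_l\le2\sum_{L_j>l}p_j\lambda_j\epsilon_j+2\sum_{L_j'>l}q_j\lambda_j'\epsilon_j'=O(l^{-a}).
\]

Let $\varphi_j(x)=\operatorname{sgn}(x-4j)$ if $\epsilon_j/2<|x-4j|<1$, and $\varphi_j(x)=0$ otherwise. Define $\psi_j$ in the same way with $4j+2$ and $\epsilon_j'$. Put
\[
h(x,y)=\sum_j\big(\varphi_j(x)\psi_j(y)+\psi_j(x)\varphi_j(y)\big).
\]
The functions $\varphi_j,\psi_j$ are centered and have disjoint supports. So $h$ is degenerate and $|h|\le1$.

We check the continuity conditions; it suffices to take $\epsilon<1/2$. Consider the first three rows, with $X,Y$ independent. Then $\omega^h_\epsilon(X,Y)=0$ unless the labels are $(j,1)$ and $(j,2)$ for some $j$. For these labels it is still zero, unless either $\epsilon_j'\le2\epsilon$, or $\epsilon_j\le2\epsilon$ and $v^j\ne0$. Therefore
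\[
E\omega^h_\epsilon(X,Y)\le4\sum_{\epsilon_j'\le2\epsilon}p_jq_j+4\sum_{\epsilon_j\le2\epsilon}p_jq_j\lambda_j'\le16\epsilon.
\]
In the last row, suppose that $|X-X'|\le\epsilon$ and $h(X,Y)\ne h(X',Y)$. Then $X$ and $X'$ are distinct and have the same label, whose index $j$ satisfies $\epsilon_j\le\epsilon$. Moreover, the $j$-th term of $h$ is nonzero at $(X,Y)$ or at $(X',Y)$. Under any admissible law this term is nonzero with probability at most $2p_jq_j\lambda_j\lambda_j'$, because the two sequences of marks are independent. So the expectation in the $P$-Lipschitz condition is at most $8\epsilon$.

It remains to prove \eqref{goal}. By disjointness of the supports, $Q_n=\sum_j\Phi_n^j\Psi_n^j$, where $\Phi_n^j=\sum_{i\le n}\varphi_j(X_i)$ and $\Psi_n^j=\sum_{i\le n}\psi_j(X_i)$. Fix $j$, drop it from the notation, and let $n=n_j$ and $b=n\pi\ge1$. Let $J=\{i\le n:u_i\ne0\}$, and let $N$ be the number of nonzero first marks in $[1,2n]$. Since $L\pi\le1$,
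\[
E|J|\ge Lb/2,\qquad|J|\le LN,\qquad EN=2b,\qquad EN^2\le6b^2.
\]
By the Paley--Zygmund and Markov inequalities, with probability at least $1/200$ we have both $|J|\ge Lb/4$ and $N\le400b$. We take $n_j$ so large that $pLb\to\infty$ and $qL'\to\infty$. Then, with conditional probability tending to one, at least $pLb/8$ points of $J$ have the label $(j,1)$.

Given the labels and the positions of the nonzero marks, $\Phi_n$ is a weighted sum of at most $N$ independent signs. The weights add up to at least $pLb/8$, so their squares add up to at least $cp^2L^2b$. By the Paley--Zygmund inequality, $|\Phi_n|\ge cpLb^{1/2}$ with conditional probability at least $3/16$. The same argument with $b=1$ applies to $\Psi_n$. The two sequences of marks are independent, and both events for the labels have conditional probability tending to one. So \eqref{par} gives
\[
P\big(|\Phi_n^j\Psi_n^j|\ge c\,4^{-j}n^\kappa\big)\ge c.
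\]
Changing the signs of all second marks with index $j$ flips $\Phi_n^j\Psi_n^j$ and fixes the rest of $Q_n$. Changing the signs of all other second marks does the opposite. Both operations preserve the law, so \eqref{goal} follows with the probability divided by four.

\medskip\emph{Second construction ($\kappa_P$, $a<1$).} With $n=n_j$, let
\[
p_j=\epsilon_j=2^{-j}n^{-a/2},\qquad q_j=2^{-j},\qquad\epsilon_j'=2^{-j}n^{-a}.
\]
For each $j$, $Z_t$ carries one mark. It is uniform on $(0,1)$ with probability $1/n$, and zero otherwise. Let $u_i^j$ be the earliest nonzero mark in $[i+n,i+2n)$, and let $v_i^j$ be the earliest one in $[i,i+n)$. Again the value is $0$ if there is none. Since $p_j\epsilon_j+q_j\epsilon_j'=2\cdot4^{-j}n_j^{-a}$, we have $a_l=O(l^{-a})$ as before.

Let $h=1$ at the points $(4j+\epsilon_jz,\ 4j+2+\epsilon_j'z)$, $0<z<1$, and at their mirror images. Let $h=0$ elsewhere. For each $x$, the function $h(x,\cdot)$ vanishes except at one point at most, and that point is not an atom of $F$. So $h$ is degenerate.

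Suppose that $|X-X'|\le\epsilon<1$, $h(X,Y)=1$ and $h(X',Y)=0$. For $i\le k$, the windows of $v_i^j$ and $u_k^j$ are disjoint. Hence, up to a null set, $X$ has the label $(j,1)$ and $Y$ the label $(j,2)$ for some $j$. Then $X'$ has the label $(j,1)$ too. The values $u'$ and $v$ encoded by $X'$ and $Y$ satisfy $v>0$ and $0<|u'-v|\le\epsilon/\epsilon_j$. Under an admissible law for $(X',Y)$, given the labels and the positions of the nonzero marks, $v$ is uniform and is either equal to $u'$ or independent of it. The event therefore has probability at most $\sum_j2p_jq_j\epsilon/\epsilon_j\le\epsilon$. Exchanging $X$ and $X'$, we see that $h$ is $P$-Lipschitz-continuous.

With probability at least $c$, there is exactly one nonzero mark with index $j$ in $[1,5n]$, and its time $t$ lies in $(2n,3n]$. In that case $h(X_i,X_k)=1$ whenever $i\in(t-2n,t-n]$ has the label $(j,1)$ and $k\in(t-n,t]$ has the label $(j,2)$. Take $n_j$ so large that $p_jn_j\to\infty$. With conditional probability tending to one, there are at least $p_jq_jn^2/4=4^{-j-1}n^{2-a/2}$ such pairs. As $h\ge0$, this proves \eqref{goal}.
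\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Part (1) follows from Theorem~\ref{t1}. For (2), take the examples of Theorem~\ref{t2} with $r_n=n^{3/2}\log(n+1)$, and add $\mathbf 1_{\{x<1\}}+\mathbf 1_{\{y<1\}}$ to the kernel. The support of $F$ stays away from $1$, so the continuity conditions are preserved. The degenerate part is unchanged, and $h_1(X_i)$ is the centered indicator of the label $0$.

For (3) we use a martingale approximation in the manner of Maxwell and Woodroofe \cite{mw}. An optimal coupling of $F$ with a law $G$, together with the variation condition, gives $|Gh_1|\le K\epsilon+CW(G,F)/\epsilon$ for $\epsilon<1$. Hence $|Gh_1|\le CW(G,F)^{1/2}$. By Lemma~\ref{l1}, the variables $\xi_i=h_1(X_i)$ satisfy $\|E(\xi_i\mid\cG_{i+k})\|_2\le Ck^{-a/2}$.

Expand $E(\xi_i\mid\cG_{i+k})$ into the terms $E(\xi_i\mid\cG_{i+L})-E(\xi_i\mid\cG_{i+2L})$, $L=k,2k,4k,\dots$. On each residue class modulo $L$ these are reverse martingale differences. Doob's inequality gives
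\[
\Big\|\max_{m\le n}\Big|\sum_{i\le m}E(\xi_i\mid\cG_{i+k})\Big|\Big\|_2\le C\sum_L(nL)^{1/2}L^{-a/2}\le Cn^{1/2}k^{(1-a)/2}.
\]
The variables $d_i^k=\sum_{t=0}^{k-1}\big(E(\xi_{i-t}\mid\cG_i)-E(\xi_{i-t}\mid\cG_{i+1})\big)$ are stationary reverse martingale differences. In $\sum_{i\le m}(\xi_i-E(\xi_i\mid\cG_{i+k})-d_i^k)$, all but $O(k^2)$ bounded terms cancel. Thus
\[
\Big\|\max_{m\le n}\Big|\sum_{i\le m}(\xi_i-d_i^k)\Big|\Big\|_2\le C\big(k^2+n^{1/2}k^{(1-a)/2}\big).
\]
Letting $n\to\infty$ and using orthogonality, we find that $d_i^k$ converges in $L^2$ to some $d_i$, with $\|d_i^k-d_i\|_2\le Ck^{(1-a)/2}$. The choice $k=\lceil n^{1/5}\rceil$ then shows that $\max_{m\le n}|\sum_{i\le m}(\xi_i-d_i)|$ has $L^2$ norm $O(n^{1/2-\gamma})$ for some $\gamma>0$. So $\sigma^2=Ed_1^2$, and $\sum_{i\le n}(\xi_i-d_i)=o(n^{1/2})$ a.s.

By Corollary~2.5 of Cuny and Merlev\`ede \cite{cm}, the partial sums of stationary ergodic reverse martingale differences in $L^2$ can be approximated by those of i.i.d.\ centered normal variables of the same variance, with a.s.\ error $o(\sqrt{n\log\log n})$. Together with part (1), this proves (3).
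\end{proof}

\end{document}
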